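# How Much Can a Hybrid Norm Gain in Tensor Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Tubal + Tucker" Nuclear Norm (T2NN) is a weighted sum of the Tubal Nuclear Norm (TNN) and the Sum of Nuclear Norms (SNN) of the unfoldings. Lower bounds for simultaneously structured models suggest that such a sum needs about as many observations as its best constituent. We show that this can fail by a full factor of the dimension. Let $d$ be large, let TNN and the third unfolding each have weight at least $1/4$, and let the other two unfoldings have total weight at most $d^{-1/2}$. We construct an explicit, ill-conditioned $d\times d\times d$ tensor that T2NN recovers exactly from $O(d^2)$ Gaussian observations, whereas TNN and every weighting of SNN need $\Omega(d^3)$. No tensor and no choice of weights gains more than a factor $O(d)$. More precisely, when TNN has weight $\gamma$, the largest gain over all tensors and all remaining weights has order $1+d\gamma^2(1-\gamma)^2$. For each $\eta>0$, a gain of $d^{1-\eta}$ already occurs with polynomially bounded condition numbers. With smaller weights on the first two unfoldings, the separation extends to exact tensor completion, up to logarithmic factors.

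**Keywords:** tensor recovery, tubal nuclear norm, simultaneously structured models, sample complexity, polar factor

## 1 INTRODUCTION

A third-order tensor can have low rank in its Fourier slices, in its unfoldings, or in both. To exploit both structures, Luo, Wang, Zhou and Zhao [1] combined TNN [2] and SNN [3] into the norm

$$\|\mathcal T\|_{\rm t2nn}=\gamma\|\mathcal T\|_{\rm tnn}+(1-\gamma)\sum_{k=1}^3\alpha_k\|\mathbf T_{(k)}\|_*,\qquad \sum_k\alpha_k=1 .$$

For a $d\times d\times d$ tensor whose tubal and Tucker ranks have order $r$, their Theorem 2 gives recovery from $O(rd^2)$ Gaussian observations. TNN alone achieves the same order [2], and [1, Section 7.2] concludes that no essential saving over TNN is possible.

That conclusion rests on the lower bounds of Oymak et al. [4] and Mu et al. [5], which Kliesch, Szarek and Jung [6] developed further for optimally weighted maxima of norms. These are the closest earlier results. They involve effective ranks such as $\|\mathbf T_{(k)}\|_*^2/\|\mathcal T\|_F^2$, whereas exact recovery by a single nuclear norm is governed by the true rank. They therefore settle the question for well-conditioned tensors and leave it open for the others.

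In this paper, we determine the largest possible saving for cubical tensors of large dimension. The contributions are as follows.

- **A separation.** If $\gamma,(1-\gamma)\alpha_3\ge1/4$ and $(1-\gamma)(\alpha_1+\alpha_2)\le d^{-1/2}$, an explicit tensor needs $O(d^2)$ Gaussian observations under T2NN and $\Omega(d^3)$ under TNN or SNN. At this tensor, the sample size and squared error of [1, Theorem 2] both improve by a factor $d$ (Theorem 3).
- **Its optimality.** The largest gain for a given $\gamma$ has order $1+d\gamma^2(1-\gamma)^2$ (Theorem 2). If all four weights are bounded away from zero, the sample size in [1] is tight at every tensor (Theorem 1).
- **Conditioning and completion.** For the weights of the separation, a gain of $d^{1-\eta}$ occurs with polynomial condition numbers (Theorem 4). If also $(1-\gamma)(\alpha_1+\alpha_2)\le d^{-2}$, there is a separation of $O(d^2\log^5d)$ against $\Omega(d^3)$ for exact completion (Theorem 5).

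The idea is that each of two norms cancels the large part of the other's subgradient. One building block is the hopping matrix of the "rainbow" spin chain [7, 8], which we analyze with a multiplicative perturbation argument of Li [9].

Section 2 gives preliminaries and Section 3 proves the lower bounds. Section 4 constructs the tensor, and Section 5 establishes its recovery guarantees.

## 2 NOTATIONS AND PRELIMINARIES

**Notations.** Tensors lie in $\mathbb R^{d\times d\times d}$. We write $\mathbf T_{(k)}$ for the mode-$k$ unfolding and $\tilde{\mathbf T}_j$, $j\in\mathbb Z_d$, for the frontal slices after the unnormalized DFT of all tubes. Thus $\|\mathcal T\|_F^2=d^{-1}\sum_j\|\tilde{\mathbf T}_j\|_F^2$. The symbols $\vee,\wedge,\circ$ denote maximum, minimum and outer product. The positive constants $c,C$ are universal and may change between occurrences. The tensor $\mathcal G$ has i.i.d. standard Gaussian entries.

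### 2.1 The Four Nuclear Norms

Let

$$f_0(\mathcal T)=\frac1d\sum_j\|\tilde{\mathbf T}_j\|_*,\qquad f_k(\mathcal T)=\|\mathbf T_{(k)}\|_*\quad(k=1,2,3).$$

Their dual norms are $f_0^*(\mathcal T)=\max_j\|\tilde{\mathbf T}_j\|$ and $f_k^*(\mathcal T)=\|\mathbf T_{(k)}\|$. For nonnegative weights summing to one, put

$$f_w=\sum_{k=0}^3w_kf_k,\qquad \mu=w_0\wedge w_3,\qquad \nu=w_1+w_2 .$$

T2NN has $w_0=\gamma$ and $w_k=(1-\gamma)\alpha_k$. TNN is the case $w_0=1$, and SNN is the case $w_0=0$.

Fix $\mathcal L\ne0$. Let $r_0=d^{-1}\sum_j\operatorname{rank}\tilde{\mathbf L}_j$ and $r_k=\operatorname{rank}\mathbf L_{(k)}$. Since $r_0\le r_1\wedge r_2$, the smallest of the four ranks is $\rho:=r_0\wedge r_3$.

A matrix with reduced SVD $\mathbf{U\Sigma V}^*$ has polar factor $\mathbf{UV}^*$ and normal projection $\mathbf Y\mapsto(\mathbf I-\mathbf{UU}^*)\mathbf Y(\mathbf I-\mathbf{VV}^*)$. Apply these notions to every Fourier slice of $\mathcal L$ for $k=0$, and to $\mathbf L_{(k)}$ otherwise. This defines real tensors $\mathcal E_k=\mathcal E_k(\mathcal L)$ and orthogonal projections $P_k^\perp$ and $P_k=I-P_k^\perp$. The corresponding matrix facts give, for $k=0,\dots,3$,

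$$\|\mathcal E_k\|_F^2=r_k,\quad f_k(\mathcal T)\le\sqrt{r_k(\mathcal T)}\,\|\mathcal T\|_F,\quad d^{-1/2}f_k^*(\mathcal T)\le\|\mathcal T\|_F\le d^{1/2}f_k^*(\mathcal T),\tag{1}$$

$$\operatorname{rank}P_k\le2r_kd^2,\quad f_k^*(P_k^\perp\mathcal T)\le f_k^*(\mathcal T),\quad\|P_k\mathcal T\|_F\le\sqrt{2r_k}\,f_k^*(\mathcal T).\tag{2}$$

The subdifferentials are [10, 11]

$$\partial f_k(\mathcal L)=\{\mathcal E_k+\mathcal W:\ P_k\mathcal W=0,\ f_k^*(\mathcal W)\le1\}.\tag{3}$$

The norm of an $a\times b$ standard Gaussian matrix has mean at most $\sqrt a+\sqrt b$, and exceeds this value by $t$ with probability at most $e^{-t^2/2}$ [12]. Together with a union bound over the real and imaginary parts of the Fourier slices, this gives $f_k^*(\mathcal G)\le Cd$, both in expectation and with probability at least $1-e^{-d}$.

### 2.2 The Observation Model

Let $\mathfrak X(\mathcal T)=(\langle\mathcal T,\mathcal X_i\rangle)_{i\le N}$ with independent design tensors $\mathcal X_i$. They are standard Gaussian in *compressive sensing*, and uniformly distributed on the canonical basis in *completion*. The noiseless program is

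$$\min_{\mathcal T}f_w(\mathcal T)\quad\text{s.t.}\quad\mathfrak X(\mathcal T)=\mathfrak X(\mathcal L).\tag{4}$$

**Definition 1 (sample complexity and gain).** Let $N_w(\mathcal L)$ be the least number of Gaussian observations for which $\mathcal L$ is the unique solution of (4) with probability at least $1/2$. Put

$$N_{\rm sep}(\mathcal L)=\min_{w:\,w_0\in\{0,1\}}N_w(\mathcal L),\qquad\Gamma_d(w)=\sup_{\mathcal L\neq0}\frac{N_{\rm sep}(\mathcal L)}{N_w(\mathcal L)} .$$

Thus the hybrid norm is compared with the better of TNN and an SNN tuned to $\mathcal L$.

We use Gordon's theorem in the following form [13, Proposition 3.3]. Let $\mathsf C$ be a cone of width $\omega=\mathbb E\sup\{\langle\mathcal G,\mathcal H\rangle:\mathcal H\in\mathsf C,\|\mathcal H\|_F=1\}$. With probability at least $1-e^{-t^2/2}$, a Gaussian design satisfies $\|\mathfrak X(\mathcal H)\|_2\ge(\sqrt{N-1}-\omega-t)\|\mathcal H\|_F$ on $\mathsf C$. The next lemma is a version of the standard argument of [14].

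**Lemma 1.** *Let $\mathsf K$ be a compact convex set containing $0$, with $\mathcal Z+\mathsf K\subset\partial f_w(\mathcal L)$. Suppose $\mathcal G=\mathcal G'+\tau\mathcal W$ with random $\tau\ge0$ and $\mathcal W\in\mathsf K$. Then*

$$N_w(\mathcal L)\le C\big(1+\mathbb E\|\mathcal G'\|_F+\|\mathcal Z\|_F\,\mathbb E\tau\big)^2 .$$

*Proof of Lemma 1.* With $h(\mathcal H)=\max_{\mathcal W\in\mathsf K}\langle\mathcal W,\mathcal H\rangle\ge0$, we have

$$f_w(\mathcal L+\mathcal H)-f_w(\mathcal L)\ge h(\mathcal H)-\|\mathcal Z\|_F\|\mathcal H\|_F,\qquad\langle\mathcal G,\mathcal H\rangle\le\|\mathcal G'\|_F\|\mathcal H\|_F+\tau h(\mathcal H).\tag{5}$$

The cone $\{h(\mathcal H)\le\zeta\|\mathcal H\|_F\}$ therefore has width at most $\mathbb E\|\mathcal G'\|_F+\zeta\mathbb E\tau$. For $\zeta=\|\mathcal Z\|_F$, it contains every $\mathcal H$ with $f_w(\mathcal L+\mathcal H)\le f_w(\mathcal L)$. Gordon's theorem completes the proof. ∎

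For example, choose $j$ with $w_j\ge1/4$. Take $\mathcal Z=\sum_kw_k\mathcal E_k$, $\mathsf K=\{\mathcal W:P_j\mathcal W=0,\ f_j^*(\mathcal W)\le w_j\}$, $\mathcal G'=P_j\mathcal G$ and $\tau=f_j^*(\mathcal G)/w_j$. This gives a bound of the type in [1]:

$$N_w(\mathcal L)\le Cd^2\Big(\sum_kw_k\sqrt{r_k}\Big)^2 .\tag{6}$$

## 3 LOWER BOUNDS AT EVERY TENSOR

The argument of [4, 5] uses the correlation of every subgradient with $\mathcal L$. We use six test tensors: $\mathcal L$, the four polar tensors $\mathcal E_k$, and the tensor $\mathcal F$ obtained by scaling each nonzero Fourier slice of $\mathcal L$ to Frobenius norm one. Define

$$\ell_w=\max_{\mathcal H\in\{\mathcal L,\mathcal F,\mathcal E_0,\dots,\mathcal E_3\}}\ \min_{\mathcal Z\in\partial f_w(\mathcal L)}\frac{\langle\mathcal Z,\mathcal H\rangle}{\|\mathcal H\|_F}>0 .$$

**Lemma 2.** *Let $\mathsf W$ be a set of weights. Under either design, the probability that $\mathcal L$ solves (4) for some $w\in\mathsf W$ is at most $6N/(d^2\inf_{\mathsf W}\ell_w^2)$. In particular, $N_w(\mathcal L)\ge d^2\ell_w^2/12$.*

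*Proof of Lemma 2.* Let $\Pi$ project onto the span of the design tensors. If $\mathcal L$ solves (4), some $\mathcal Z\in\partial f_w(\mathcal L)$ lies in this span. By (1), $\|\mathcal Z\|_F\le\sqrt d$, so one of the test tensors satisfies

$$\ell_w\|\mathcal H\|_F\le\langle\mathcal Z,\Pi\mathcal H\rangle\le\sqrt d\,\|\Pi\mathcal H\|_F .$$

Both designs have $\mathbb E\|\Pi\mathcal H\|_F^2\le Nd^{-3}\|\mathcal H\|_F^2$. The test tensors do not depend on $w$, so six applications of Markov's inequality suffice. ∎

**Lemma 3.** *Let $\varphi$ be the fraction of nonzero Fourier slices of $\mathcal L$. Then $\ell_w$ is at least each of*

$$\text{(a) }w_1\sqrt{r_1}\vee w_2\sqrt{r_2},\qquad\text{(b) }w_3\sqrt{r_3}-w_0\sqrt{r_1},\qquad\text{(c) }w_0\sqrt\varphi,$$

$$\text{(d) }w_0\sqrt{r_0}-w_3\sqrt{\varphi d},\qquad\text{(e) }w_3 .$$

*Proof of Lemma 3.* Every subgradient satisfies $t\langle\mathcal Z,\mathcal H\rangle\ge f_w(\mathcal L)-f_w(\mathcal L-t\mathcal H)$. We take $t>0$ small. Multiplication along any mode by a contraction does not increase $f_1,f_2,f_3$. Along mode 1 or 2, it does not increase $f_0$ either.

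For $k\ge1$, the tensor $\mathcal L-t\mathcal E_k$ arises from the mode-$k$ contraction $\mathbf I-t\mathbf U\mathbf\Sigma^{-1}\mathbf U^\top$, where $\mathbf L_{(k)}=\mathbf{U\Sigma V}^\top$. It lowers $f_k$ by $tr_k$, which proves (a). The Fourier slices of $\mathcal E_3$ are linear combinations of frontal slices of $\mathcal L$, so they have rank at most $r_1$. Hence subtracting $t\mathcal E_3$ raises $f_0$ by at most $t\sqrt{r_1r_3}$, which proves (b).

The tensor $\mathcal L-t\mathcal F$ arises from a real circulant contraction along mode 3. It lowers $f_0$ by at least $t\varphi$, and $\|\mathcal F\|_F^2=\varphi$. This proves (c).

Subtracting $t\mathcal E_0$ lowers $f_0$ by $tr_0$. It also decreases the matrices

$$\mathbf L_{(1)}\mathbf L_{(1)}^\top=\frac1d\sum_j\tilde{\mathbf L}_j\tilde{\mathbf L}_j^*,\qquad\mathbf L_{(2)}\mathbf L_{(2)}^\top=\frac1d\sum_j\tilde{\mathbf L}_j^*\tilde{\mathbf L}_j$$

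in the semidefinite order, so $f_1$ and $f_2$ do not increase. Since $r_3(\mathcal E_0)\le\varphi d$, the norm $f_3$ rises by at most $t\sqrt{\varphi d\,r_0}$. This proves (d). Finally, $\mathcal H=\mathcal L$ gives (e), because $f_3(\mathcal L)\ge\|\mathcal L\|_F$. ∎

**Theorem 1 (limits of the hybrid norm).** *Every $\mathcal L\neq0$ satisfies the following.*

*(I) $c\rho d^2\le N_{\rm sep}(\mathcal L)\le C\rho d^2$. Under either design, the probability that $\mathcal L$ solves (4) for TNN or for some SNN is at most $54N/(\rho d^2)$.*

*(II) $N_w(\mathcal L)\ge c\rho d^2/\big(1+(d\mu^2\wedge\nu^{-2})\big)$ for every $w$.*

*(III) Under either design, the probability that $\mathcal L$ solves (4) for some $w$ is at most $CN/(\rho d)$.*

*(IV) If all four weights are at least $a>0$, then $N_w(\mathcal L)$ has order $(r_1+r_2+r_3)d^2$, with constants depending only on $a$.*

*Proof of Theorem 1.* For TNN, (d) gives $\ell_w\ge\sqrt\rho$. For SNN, (a) and (b) give $\ell_w\ge\sqrt\rho/3$. Part (I) follows from Lemma 2 and from (6) applied to $f_0$ and $f_3$.

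Next, (a) gives $\nu\sqrt\rho\le2\ell_w$. We claim that also

$$\sqrt\rho\le16\,\ell_w(1+\mu\sqrt d).$$

This is immediate if $\nu\ge1/2$. Otherwise $w_0\vee w_3\ge1/4$. If $w_0\ge w_3$, then (c) and (d) give $w_0\sqrt{r_0}\le\ell_w(1+w_3\sqrt d/w_0)$. If $w_3\ge w_0$, then (b) and (e) give $w_3\sqrt{r_3}\le\ell_w(1+w_0\sqrt d/w_3)$. The claim follows in both cases, and Lemma 2 yields (II) and (III).

For (IV), (a) and (b) give $\sqrt{r_1},\sqrt{r_2}\le\ell_w/a$ and $\sqrt{r_3}\le2\ell_w/a^2$. Apply Lemma 2 and (6). ∎

Part (IV) shows that the sample size in [1, Eq. 34] cannot be improved at any tensor. Part (III) also covers the noiseless oracle model of [1, Eq. 65], which minimizes $\max_kf_k(\mathcal T)/f_k(\mathcal L)$. Indeed, by the formula for the subdifferential of a maximum, if $\mathcal L$ solves that model then it solves (4) for some $w$.

## 4 A TENSOR THAT NEEDS BOTH DOMAINS

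The tensor has two blocks. The first has large tubal rank, but its tubal polar tensor is small in $f_3^*$. The second has large mode-3 rank, but its mode-3 polar tensor is small in $f_0^*$.

### 4.1 Two Labelled Matrices

Suppose each index $a$ of a square matrix $\mathbf M$ carries an integer label $x_a$. The *class* $\mathbf M^{[g]}$ keeps the entries with $x_a+x_b=g$ and sets the others to zero. Write $\mathbf M^\sharp=\sum_g\mathbf M^{[g]}/\|\mathbf M^{[g]}\|_F$, where the sum runs over nonzero classes. In the next two lemmas, indices run from $0$ to $m-1$.

**Lemma 4.** *Let $\varepsilon=1/(4\sqrt m)$ and $x_a=(-1)^aa$. Let $\mathbf A$ be the symmetric matrix whose only nonzero entries are $A_{00}=1$ and $A_{a,a+1}=A_{a+1,a}=(-1)^a\varepsilon^{2a+1}$. Then $\mathbf A$ is invertible and has at most three nonzero classes. Every class of its polar factor has Frobenius norm at most $2$.*

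The bipartite graph of $\mathbf A$ is a path whose weights decay from the center. The lemma quantifies the pairing of mirror sites found in [7, 8].

*Proof of Lemma 4.* The nonzero entries have $x_a+x_b\in\{-1,0,1\}$. Let $\mathbf D$ be diagonal with entries $\delta_a=(-1)^a\varepsilon^{2a}$, and let $\mathbf R$ be the identity plus $\varepsilon$ times the lower shift. Direct multiplication gives $\mathbf A=\mathbf{RDR}^\top$, so $\mathbf A$ is invertible. Moreover, $\|\mathbf R-\mathbf I\|_F\le1/4$ and $\|\mathbf R^{-1}-\mathbf I\|_F\le1/3$.

We now argue as in [9]. If $\mathbf{Av}=\chi\mathbf v$, then $\mathbf{DR}^\top\mathbf v=\chi\mathbf R^{-1}\mathbf v$, that is,

$$(\delta_a-\chi)v_a=\chi\,[(\mathbf R^{-1}-\mathbf I)\mathbf v]_a-\delta_a[(\mathbf R^\top-\mathbf I)\mathbf v]_a .$$

When $\chi\delta_a<0$, this implies $v_a^2\le[(\mathbf R^{-1}-\mathbf I)\mathbf v]_a^2+[(\mathbf R^\top-\mathbf I)\mathbf v]_a^2$. Summing over an orthonormal eigenbasis gives

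$$\|\operatorname{sign}\mathbf A-\operatorname{sign}\mathbf D\|_F^2=4\sum_{(\chi,\mathbf v)}\ \sum_{a:\,\chi\delta_a<0}v_a^2\le4\Big(\frac19+\frac1{16}\Big)<1 .$$

The matrix sign of $\mathbf A$ is its polar factor. The diagonal entries $\pm1$ of $\operatorname{sign}\mathbf D$ lie in distinct classes, so the triangle inequality finishes the proof. ∎

**Lemma 5.** *Let $x_a=a$ and $B_{ab}=2^{-a^2-b^2}$. Then $\mathbf B$ has rank one and $2m-1$ nonzero classes, and $\|\mathbf B^\sharp\|\le4$.*

*Proof of Lemma 5.* Only the norm bound needs proof. On class $g$ we have $B_{ab}=2^{-g^2/2}2^{-(a-b)^2/2}$. Each nonzero class contains either a diagonal entry or two entries with $|a-b|=1$. Thus $\|\mathbf B^{[g]}\|_F\ge2^{-g^2/2}$, and $0\le B^\sharp_{ab}\le2^{-(a-b)^2/2}$. All row and column sums of $\mathbf B^\sharp$ are therefore less than $4$. ∎

For integers $p,q\ge1$, put $\mathbf A_p=\mathbf A^{\otimes p}$ and $\mathbf B_p=\mathbf B^{\otimes p}\otimes\mathbf I_q$. Label $(a_1,\dots,a_p)$ by $\sum_ix_{a_i}(4m)^{i-1}$, ignoring the index of $\mathbf I_q$. These labels have modulus less than $(4m)^p/4$.

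A sum of two labels has digits in $[-2(m-1),2(m-1)]$, and such an expansion in base $4m$ is unique. Hence the classes of a Kronecker power are the Kronecker products of classes. It follows that:

- $\mathbf A_p$ is invertible, has at most $3^p$ nonzero classes, and each class of its polar factor has Frobenius norm at most $2^p$.
- $\mathbf B_p$ has rank $q$ and $(2m-1)^p$ nonzero classes, and $\|\mathbf B_p^\sharp\|\le4^p/\sqrt q$.

Only Theorem 4 needs $p>1$.

### 4.2 The Proposed Tensor

Suppose $w_0,w_3>0$, and set

$$u=\frac{w_3}{w_0},\qquad n=\Big\lfloor\frac{d(u^2\wedge1)}{8\cdot4^p}\Big\rfloor,\qquad\theta=\frac{2n}d,\qquad q=\Big\lceil\frac{4\cdot16^pu^2}\theta\Big\rceil .$$

Call $(m,p)$ *admissible* if $(4m)^p\le n$ and $2qm^p\le d$. Whenever $n\ge1$,

$$\frac{u^2\wedge1}{8\cdot4^p}\le\theta\le\frac{u^2\wedge1}{4\cdot4^p},\qquad4\cdot16^pu^2\le q\theta\le5\cdot16^pu^2,\qquad3^p\le q\le40\cdot64^p(u^2\vee1).\tag{7}$$

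Consider the disjoint frequency bands $J_A=\pm\{1,\dots,n\}$ and $J_B=\pm\{n+1,\dots,2n\}$. For either band $J$, let $\mathbf t_g$ be the tube whose DFT is $e^{2\pi\mathrm ijg/n}$ at $j\in J$ and zero elsewhere. These tubes are real. For $|g|<n/2$ they are orthogonal, with squared norm $\theta$. The *lift* of $\mathbf M$ to $J$ is $\sum_g\mathbf M^{[g]}\circ\mathbf t_g$.

**Definition 2.** For admissible $(m,p)$, place $\mathbf A_p$ and $\mathbf B_p$ on disjoint principal blocks $I_A\times I_A$ and $I_B\times I_B$ of a $d\times d$ array. Let $\mathcal A$ and $\mathcal B$ be their lifts to $J_A$ and $J_B$, and put $\mathcal L=\mathcal A+\mathcal B$.

A lift has simple singular values in both domains. Its Fourier slice at $j\in J$ is $\mathbf\Omega_j\mathbf M\mathbf\Omega_j$, where $\mathbf\Omega_j=\operatorname{diag}(e^{2\pi\mathrm ijx_a/n})$ is unitary. Thus its $\mathcal E_0$ is the lift of the polar factor of $\mathbf M$, and its $f_0^*$-norm is $\|\mathbf M\|$.

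The sum defining the lift is also an SVD of its mode-3 unfolding, with singular values $\sqrt\theta\|\mathbf M^{[g]}\|_F$. Thus its $\mathcal E_3$ is the lift of $\theta^{-1/2}\mathbf M^\sharp$. Consequently,

$$r_0(\mathcal A)=\theta m^p,\quad r_3(\mathcal A)\le3^p,\quad r_0(\mathcal B)=\theta q,\quad r_3(\mathcal B)=(2m-1)^p,\tag{8}$$

$$f_3^*(\mathcal E_0(\mathcal A))\le2^p\sqrt\theta\le\frac u2,\qquad f_0^*(\mathcal E_3(\mathcal B))\le\frac{4^p}{\sqrt{q\theta}}\le\frac1{2u}.\tag{9}$$

The two blocks occupy disjoint frequencies, and their mode-3 unfoldings have orthogonal row spaces and orthogonal column spaces. Hence $r_k$ and $\mathcal E_k$ add over the blocks for $k=0,3$. In particular, $\rho\ge\theta m^p$.

### 4.3 A Short Subgradient

From now on, let

$$\mathsf K=\{\mathcal W_0+\mathcal W_3:\ P_k\mathcal W_k=0,\ f_k^*(\mathcal W_k)\le w_k/2\text{ for }k=0,3\}.$$

**Proposition 1.** *Let $\mathcal Z=\mathcal Z_0+w_1\mathcal E_1+w_2\mathcal E_2$, where*

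$$\mathcal Z_0=w_0P_3\mathcal E_0(\mathcal A)+w_3\mathcal E_3(\mathcal A)+w_0\mathcal E_0(\mathcal B)+w_3P_0\mathcal E_3(\mathcal B).$$

*Then $\mathcal Z+\mathsf K\subset\partial f_w(\mathcal L)$. Moreover, $\|\mathcal Z_0\|_F\le7\cdot4^pw_3$ and $\|\mathcal Z-\mathcal Z_0\|_F\le\nu\sqrt{2qm^p}$.*

*Proof of Proposition 1.* We have

$$\mathcal Z+\mathcal W_0+\mathcal W_3=\sum_{k=0}^3w_k\mathcal E_k+\big[\mathcal W_0-w_3P_0^\perp\mathcal E_3(\mathcal B)\big]+\big[\mathcal W_3-w_0P_3^\perp\mathcal E_0(\mathcal A)\big].$$

By (2) and (9), the first bracket lies in $\ker P_0$ and has $f_0^*$-norm at most $w_0$. The second lies in $\ker P_3$ and has $f_3^*$-norm at most $w_3$. The inclusion follows from (3).

Since the supports and bands are disjoint, $P_3$ acts on $\mathcal E_0(\mathcal A)$ as the projection associated with $\mathcal A$ alone. Likewise, $P_0$ acts on $\mathcal E_3(\mathcal B)$ as the projection associated with $\mathcal B$ alone. Equations (1), (2) and (7)–(9) then give

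$$\|\mathcal Z_0\|_F\le2w_33^{p/2}+2w_0\sqrt{q\theta}\le7\cdot4^pw_3 .$$

The last claim follows from $r_1,r_2\le2qm^p$. ∎

The next lemma shows that $\mathsf K$ controls all directions outside a small subspace.

**Lemma 6.** *There are mutually orthogonal projections with $Q+Q_0+Q_3=I$, $Q\mathcal Z_0=\mathcal Z_0$ and $\operatorname{rank}Q\le20\cdot16^pu^2d^2$, such that*

$$P_kQ_k=0,\quad f_k^*(Q_k\mathcal T)\le f_k^*(\mathcal T)\quad(k=0,3),\qquad\mathbb Ef_3^*(Q_3\mathcal G)\le ud .$$

*Proof of Lemma 6.* Put $Q_0=P_0^\perp$. The range of $P_0$ splits according to the two bands as $\mathsf R_A\oplus\mathsf R_B$, with $\dim\mathsf R_B\le2q\theta d^2$.

Let $\mathsf M$ be the space of matrices supported on the union of the rows and columns indexed by $I_A$. Let $\mathsf F$ be the space of real tubes with spectrum in $J_A$. Since $\mathbf A_p$ is invertible, $\mathsf R_A=\mathsf M\otimes\mathsf F$. Also, $\dim\mathsf M\le2m^pd\le\theta d^2$ and $\dim\mathsf F=\theta d$.

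Let $\mathsf M'\subset\mathsf M$ be the orthogonal complement of the frontal slices of $\mathcal A$, and let $\mathsf F'\subset\mathsf F$ be that of its tubes. Both have codimension at most $3^p$. Let $Q_3$ project onto $\mathsf M'\otimes\mathsf F'$, and put $Q=I-Q_0-Q_3$.

The frontal slices of $\mathcal B$ are orthogonal to $\mathsf M$, and its tubes are orthogonal to $\mathsf F$. Hence $P_3^\perp=Q_3$ on $\mathsf R_A$. This gives $P_3Q_3=0$ and puts the first two terms of $\mathcal Z_0$ in the range of $Q$. The other two terms lie in $\mathsf R_B$, so $Q\mathcal Z_0=\mathcal Z_0$. By (7),

$$\operatorname{rank}Q\le3^p(\theta d^2+\theta d)+2q\theta d^2\le4q\theta d^2\le20\cdot16^pu^2d^2 .$$

Finally, $Q_3$ multiplies the mode-3 unfolding on both sides by orthogonal projections. It therefore does not increase $f_3^*$, and $\mathbb Ef_3^*(Q_3\mathcal G)\le\sqrt{\theta d^2}+\sqrt{\theta d}\le ud$. ∎

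## 5 STATISTICAL GUARANTEE

### 5.1 Tensor Compressive Sensing

**Proposition 2.** *The tensor of Definition 2 satisfies*

$$N_w(\mathcal L)\le\frac{Cd^2}{w_0^2}\big(16^pw_3^2+\nu^2qm^p\big).$$

*If $p=1$, the denominator may be replaced by $(w_0\vee w_3)^2$.*

*Proof of Proposition 2.* Given a splitting $\mathcal G=\mathcal G'+\mathcal G_0+\mathcal G_3$ with $P_k\mathcal G_k=0$, Lemma 1 applies with $\mathcal Z$ from Proposition 1 and

$$\tau=2\max_{k=0,3}f_k^*(\mathcal G_k)/w_k .$$

First take $\mathcal G'=Q\mathcal G$ and $\mathcal G_k=Q_k\mathcal G$. Lemma 6 gives $\mathbb E\|\mathcal G'\|_F\le C4^pud$ and $\mathbb E\tau\le Cd/w_0$. Since $n\ge1$ implies $ud\ge1$, the first bound follows.

Now let $p=1$. Let $\Pi_B$ project every tube onto the span of the tubes of $\mathcal B$, which has dimension $s=2m-1\le d/q$. Take

$$\mathcal G_0=P_0^\perp\Pi_B\mathcal G,\qquad\mathcal G_3=P_3^\perp\mathcal G,\qquad\mathcal G'=P_0\Pi_B\mathcal G+(P_3-\Pi_B)\mathcal G .$$

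The operator $P_3-\Pi_B$ is an orthogonal projection of rank at most $3d^2+r_3d\le4d^2$.

We can write $\Pi_B\mathcal G=\theta^{-1/2}\sum_g\mathbf G_g\circ\mathbf t_g$ with $s$ independent standard Gaussian matrices $\mathbf G_g$. Each Fourier slice in $J_B$ thus has i.i.d. centered Gaussian entries with mean squared modulus $s/\theta$. On each of these $\theta d$ slices, $P_0$ is a complex-linear projection of rank at most $2qd$. It follows that

$$\mathbb E\|P_0\Pi_B\mathcal G\|_F^2\le2qsd\le2d^2,\qquad\mathbb Ef_0^*(\Pi_B\mathcal G)\le C\sqrt{sd/\theta}\le\frac{Cd}{\sqrt{q\theta}}\le\frac{Cd}u .$$

Hence $\mathbb E\|\mathcal G'\|_F\le Cd$ and $\mathbb E\tau\le Cd/w_3$. Lemma 1 now gives the bound with denominator $w_3^2$. ∎

**Theorem 2 (the largest gain).** *For every $d$ and $w$,*

$$c\big(1+\mu^2(d\wedge\nu^{-2})\big)\ \le\ \Gamma_d(w)\ \le\ C\big(1+(d\mu^2\wedge\nu^{-2})\big).\tag{10}$$

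*Consequently, for every $\gamma\in(0,1)$, the supremum of $\Gamma_d$ over positive $\alpha_1,\alpha_2,\alpha_3$ lies within universal constant factors of*

$$1+d\,\gamma^2(1-\gamma)^2 .$$

*Proof of Theorem 2.* The upper bound follows from Theorem 1(I) and (II).

For the lower bound, put $\kappa=\mu^2(d\wedge\nu^{-2})$. If $\kappa<2^{13}$, take a generic tensor. It has $\rho=d$ and $N_w\le d^3$, so its gain is at least $c$.

Otherwise $\nu\le1/2$, and so $w_0\vee w_3\ge1/4$. Take $p=1$ and $m=\lfloor2^{-13}\kappa\rfloor$. Since $\mu\le u\wedge1$, we have $4m\le n$. The identity $\mu(u\vee1)=w_3$ and (7) give

$$2qm\le w_3^2(d\wedge\nu^{-2}).\tag{11}$$

Thus $(m,1)$ is admissible, and Proposition 2 gives $N_w(\mathcal L)\le Cw_3^2d^2$. On the other hand, $\rho\ge\theta m\ge w_3^2m/32$. By Theorem 1(I), the gain is at least $cm$, which proves (10).

For the last assertion, $\mu\le2\gamma(1-\gamma)$ always holds. The choice $\alpha_1=\alpha_2=1/(4d)$ gives $\mu\ge\gamma(1-\gamma)/2$ and $\nu\le d^{-1/2}$. ∎

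The two sides of (10) have the same order when $\nu\le d^{-1/2}$, and also when $\mu$ is bounded below. In the latter case the largest gain has order $d\wedge\nu^{-2}$. So, up to a constant factor, the condition on $\nu$ in the next theorem is necessary.

**Theorem 3 (separation and noisy recovery).** *Let $d$ be sufficiently large, $w_0,w_3\ge1/4$ and $\nu\le d^{-1/2}$. Let $\mathcal L$ be the tensor of Definition 2 with $p=1$ and $m=\lfloor2^{-13}\mu^2d\rfloor$. All four ranks of $\mathcal L$ are at least $cd$, and the following hold under Gaussian design.*

*(I) The probability that TNN or some SNN recovers $\mathcal L$ is at most $CN/d^3$.*

*(II) If $N\ge Cd^2$, then $\mathcal L$ is the unique solution of (4) with probability at least $1-Ce^{-d}$.*

*(III) Let $N\ge Cd^2$ and $\mathbf y=\mathfrak X(\mathcal L)+\sigma\boldsymbol\xi$, where $\sigma>0$ and $\boldsymbol\xi$ is independent standard Gaussian noise. Put $\lambda=4C_1\sigma d\sqrt N$ for a suitable universal $C_1$. With probability at least $1-Ce^{-d}$, every minimizer $\hat{\mathcal L}$ of $\frac12\|\mathbf y-\mathfrak X(\mathcal T)\|_2^2+\lambda f_w(\mathcal T)$ satisfies*

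$$\|\hat{\mathcal L}-\mathcal L\|_F^2\le C\sigma^2d^2/N .$$

*Proof of Theorem 3.* The preceding proof gives $\rho\ge cd$, so (I) follows from Theorem 1(I).

Here $u\in[1/3,3]$. Proposition 1, Lemma 6 and (11) give $\|\mathcal Z\|_F\le30$ and $\operatorname{rank}Q\le Cd^2$. By (5) and the first splitting in the proof of Proposition 2, the cone $\mathsf C=\{h(\mathcal H)\le61\|\mathcal H\|_F\}$ has width at most $Cd$. For $N\ge Cd^2$, Gordon's theorem gives, with probability at least $1-e^{-d}$,

$$\|\mathfrak X(\mathcal H)\|_2^2\ge\frac N4\|\mathcal H\|_F^2\qquad(\mathcal H\in\mathsf C).\tag{12}$$

Since $\mathsf C$ contains all descent directions, this proves (II).

For (III), we follow the restricted strong convexity argument of [15]. The adjoint satisfies $\mathfrak X^*(\boldsymbol\xi)=\|\boldsymbol\xi\|_2\,\mathcal G$ for a standard Gaussian tensor $\mathcal G$. With probability at least $1-Ce^{-d}$, we have $\|\boldsymbol\xi\|_2\le2\sqrt N$, $\|Q\mathcal G\|_F\le C_1d$ and $\tau\le C_1d$. For $\Delta=\hat{\mathcal L}-\mathcal L$, optimality and (5) then give

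$$\tfrac12\|\mathfrak X(\Delta)\|_2^2\le\tfrac\lambda2\big(\|\Delta\|_F+h(\Delta)\big)+\lambda\big(30\|\Delta\|_F-h(\Delta)\big).$$

Therefore $\|\mathfrak X(\Delta)\|_2^2+\lambda h(\Delta)\le61\lambda\|\Delta\|_F$. Hence $\Delta\in\mathsf C$, and (12) gives $\|\Delta\|_F\le244\lambda/N$. ∎

For this tensor, and for any weights, [1, Theorem 2] requires $N=\Omega(d^3)$ and gives a squared error bound no smaller than order $\sigma^2d^3/N$.

### 5.2 Polynomial Condition Numbers

Let $\operatorname{cond}(\mathcal L)$ be the largest condition number among the three unfoldings and the block-diagonal matrix of Fourier slices, counting only nonzero singular values. The test tensor $\mathcal L$ gives $\ell_w\ge\sqrt\rho/\operatorname{cond}(\mathcal L)$, as in [4, 5]. The gain is therefore at most $C\operatorname{cond}(\mathcal L)^2$, so a polynomial gain requires at least a polynomially large condition number. The next theorem shows that this is enough for nearly the full gain.

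**Theorem 4.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $d\ge C_\eta$, $w_0,w_3\ge1/4$ and $\nu\le d^{-1/2}$, then some tensor of Definition 2 satisfies*

$$N_w(\mathcal L)\le d^{2+\eta/2},\qquad N_{\rm sep}(\mathcal L)\ge d^{3-\eta/2},\qquad\operatorname{cond}(\mathcal L)\le d^{C_\eta}.$$

*Proof of Theorem 4.* Fix $m$ with $(64m)^{\eta/4}\ge256$. Let $p$ be the largest integer with $2^{10}(64m)^p\le d$, so that $256^p\le d^{\eta/4}$. Since $u\in[1/3,3]$, the definition of $n$ and (7) show that $(m,p)$ is admissible.

Proposition 2 gives $N_w(\mathcal L)\le C16^pd^2$. Also, $\rho\ge(m/4)^p/72\ge cd/(256^pm)$. With Theorem 1(I), these prove the first two bounds for large $d$.

The nonzero singular values of the Fourier slices are those of $\mathbf A^{\otimes p}$ and $\mathbf B^{\otimes p}$. Those of $\mathbf L_{(3)}$ are $\sqrt\theta$ times the nonzero class norms of $\mathbf A_p$ and $\mathbf B_p$.

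The rows of $\mathbf L_{(1)}$ are orthogonal. Indeed, two rows of the same block with different labels use orthogonal tubes in each column, and all other pairs of rows have disjoint supports. Its nonzero singular values are therefore $\sqrt\theta$ times the row norms of $\mathbf A_p$ and $\mathbf B_p$. The same holds for $\mathbf L_{(2)}$ by symmetry.

Each of these singular values is a product of $p$ numbers from a finite set of positive numbers depending only on $m$, multiplied by $1$, $\sqrt\theta$ or $\sqrt{q\theta}$. By (7), all of them lie in $[C_m^{-p},C_m^p]$ for some $C_m$. Since $p\le\log d$, the last bound follows. ∎

### 5.3 Exact Tensor Completion

**Theorem 5.** *Let $d$ be sufficiently large, $w_0,w_3\ge1/4$ and $\nu\le d^{-2}$. There is a tensor with the following two properties under uniform sampling of entries.*

*(I) The probability that TNN or some SNN recovers it is at most $CN/d^3$.*

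*(II) If $N\ge Cd^2\log^5d$, it is the unique solution of (4) with probability at least $1-1/d$.*

*Proof of Theorem 5.* We rotate the tensor of Theorem 3 to make it incoherent, and then use the golfing scheme of Gross [16] in the form of Recht [17]. Throughout, $e$ denotes a canonical basis tensor.

*Step 1: Incoherence.* Let $\mathbf H$ be a real orthogonal matrix with entries of modulus at most $\sqrt{2/d}$, such as the Hartley matrix. Let $\mathfrak g$ multiply modes 1 and 2 by $\mathbf{HD}_1$ and $\mathbf{HD}_2$, where $\mathbf D_1,\mathbf D_2$ are diagonal sign matrices, and multiply each pair of Fourier slices $\pm j$ by a common sign. Choose all signs independently and uniformly. The map $\mathfrak g$ preserves the Frobenius norm, all four nuclear norms and all four ranks. In particular, (I) holds for $\mathfrak g\mathcal L$.

The tensor $\mathfrak g^{-1}e$ is an outer product of three independent vectors. Each is a random signed sum of orthogonal vectors of squared norm at most $2/d$. Thus, for any linear map $\Phi$ into a Euclidean space,

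$$\mathbb E\|\Phi\mathfrak g^{-1}e\|^2\le8d^{-3}\|\Phi\|_{\rm HS}^2 .$$

Bonami's inequality [18, Theorem 9.21] states that a cubic polynomial $F$ in independent signs satisfies $\|F\|_{L^s}\le(s-1)^{3/2}\|F\|_{L^2}$ for $s\ge2$. It extends to Euclidean-valued polynomials by Minkowski's inequality. Apply it with $s=4\log d$ to $\Phi=Q$ and $\Phi=\langle Q\mathcal Z,\cdot\rangle$, and use Markov's inequality and a union bound over $e$. We obtain a choice of $\mathfrak g$ for which, after transporting $\mathcal L$, $\mathcal Z$, $\mathcal Z_0$, $\mathsf K$ and the projections by $\mathfrak g$,

$$\max_e\|Qe\|_F^2\le\frac\Lambda d,\qquad\|Q\mathcal Z\|_\infty^2\le\frac\Lambda{d^3},\qquad\Lambda=C\log^3d .\tag{13}$$

Fix this choice. The conclusions of Proposition 1 and Lemma 6 remain valid.

*Step 2: One batch of samples.* Take $N_0=\lceil C_2\Lambda d^2\log d\rceil$ samples, and put $R=(d^3/N_0)\sum_i\langle\mathcal X_i,\cdot\rangle\mathcal X_i$. Fix $\mathcal T$ in the range of $Q$. We claim that for large $C_2$, with probability at least $1-d^{-2}$,

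$$\|QRQ-Q\|\le\frac12,\qquad\|\mathcal T-QR\mathcal T\|_\infty\le\frac{\|\mathcal T\|_\infty}2,\qquad f_k^*(R\mathcal T-\mathcal T)\le\frac1{40}\sqrt{\frac{d^3}\Lambda}\,\|\mathcal T\|_\infty\tag{14}$$

for $k=0,3$.

We use the matrix Bernstein inequality [19, Theorem 1.6]. Suppose $\mathbf X_i$ are independent centered matrices with dimensions at most $D$ and norms at most $b$. Suppose also that $\sum_i\mathbb E\mathbf X_i\mathbf X_i^*$ and $\sum_i\mathbb E\mathbf X_i^*\mathbf X_i$ have norm at most $v$. Then $\|\sum_i\mathbf X_i\|\ge t$ has probability at most $2D\exp(-t^2/(2v+2bt/3))$.

With $\delta=\Lambda d^2/N_0$, the parameters are as follows.

| Centered sum | $b$ | $v$ |
|---|---|---|
| $QRQ-Q$ | $2\delta$ | $\delta$ |
| An entry of $QR\mathcal T-\mathcal T$ | $2\delta\Vert\mathcal T\Vert_\infty$ | $\delta\Vert\mathcal T\Vert_\infty^2$ |
| The mode-3 unfolding or block-diagonal Fourier matrix of $R\mathcal T-\mathcal T$ | $2d^3\Vert\mathcal T\Vert_\infty/N_0$ | $d^5\Vert\mathcal T\Vert_\infty^2/N_0$ |

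The first two rows follow from (13). For the third, in either representation a uniformly random basis tensor becomes a matrix $\mathbf E$ with $\|\mathbf E\|=1$, $\mathbb E\mathbf{EE}^*\preceq\mathbf I/d$ and $\mathbb E\mathbf E^*\mathbf E\preceq\mathbf I/d$. A union bound proves (14).

*Step 3: The certificate.* Use $M=\lceil6\log_2d\rceil$ independent batches, with operators $R_1,\dots,R_M$. They require at most $Cd^2\log^5d$ samples. Put $\mathcal T_0=Q\mathcal Z$ and $\mathcal T_i=\mathcal T_{i-1}-QR_i\mathcal T_{i-1}$. By conditioning on earlier batches, (14) holds for all pairs $(R_i,\mathcal T_{i-1})$ with probability at least $1-1/d$.

On this event, $\|\mathcal T_i\|_\infty\le2^{-i}\sqrt{\Lambda/d^3}$ and $\|\mathcal T_M\|_F\le30d^{-6}$. Define

$$\mathcal Y'=R_1(QR_1Q)^{-1}\mathcal T_M,\qquad\mathcal Y=\sum_{i=1}^MR_i\mathcal T_{i-1}+\mathcal Y',$$

where the inverse is taken on the range of $Q$. Since $\|R_1\|\le d^3$, we have $\|\mathcal Y'\|_F\le60d^{-3}$. The tensor $\mathcal Y$ is supported on the observed entries, and telescoping gives $Q\mathcal Y=Q\mathcal Z$. For $k=0,3$,

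$$Q_k(\mathcal Y-\mathcal Z)=Q_k\Big(\sum_i(R_i\mathcal T_{i-1}-\mathcal T_{i-1})+\mathcal Y'-(\mathcal Z-\mathcal Z_0)\Big).$$

Proposition 1 gives $\|\mathcal Z-\mathcal Z_0\|_F\le d^{-3/2}$. By (1), (14) and Lemma 6,

$$f_k^*\big(Q_k(\mathcal Y-\mathcal Z)\big)\le\frac1{20}+\frac{60}{d^{5/2}}+\frac1d<\frac{w_k}2 .$$

Let $\mathfrak X(\mathcal H)=0$. By the strict inequality and Proposition 1, $\mathcal Y+t(I-Q)\mathcal H\in\partial f_w(\mathcal L)$ for small $t>0$. Since $\langle\mathcal Y,\mathcal H\rangle=0$,

$$f_w(\mathcal L+\mathcal H)\ge f_w(\mathcal L)+t\|(I-Q)\mathcal H\|_F^2 .$$

If the last term vanishes, then $\mathcal H=Q\mathcal H$ and $QR_1Q\mathcal H=0$, so $\mathcal H=0$ by (14). This proves (II). ∎

## 6 CONCLUSION AND DISCUSSIONS

### 6.1 Conclusion

For exact recovery of $d\times d\times d$ tensors from Gaussian observations, T2NN can save a factor of order $d$ over both TNN and SNN, and it can never save more. The saving comes from the interaction of TNN with the third unfolding. The first two unfoldings obstruct it, since a total weight $\nu$ on them limits the gain to $O(\nu^{-2})$. The limitation stated in [1, Section 7.2] thus holds at every tensor for fixed positive weights, and can fail when those two weights shrink with $d$.

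### 6.2 Limitations and Possible Extensions

- *Conditioning.* The examples are necessarily ill-conditioned. The lower bounds for TNN and SNN concern exact recovery and do not exclude good approximation. The constants are large, and no claim is made about the sizes used in the experiments of [1].
- *Remaining weights.* The bounds in (10) can differ in order when $\mu$ is small and $\nu\gg d^{-1/2}$. The largest gain in that range is not determined here.
- *Other questions.* We have not treated non-cubical tensors. We also do not know whether the full factor $d$ is attainable with polynomial condition numbers.
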